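\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Online Non-convex Optimization with Long-term Constraints\\ and Unbounded Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tight rates are derived for tracking the optimal value of an online non-convex problem with adversarial long-term constraints, with no cap on the Lagrange multipliers and no constraint qualification. Performance is measured by the expected static average regret of Pan, Xu and Huang, the expected distance between the learner's average Lagrangian cost and the constrained optimum in hindsight. Earlier analyses confine the multipliers to a bounded set. Without that restriction no algorithm has vanishing regret, even under Slater's condition, but two relaxations restore learnability. 1) If the thresholds carry a tolerance $\epsilon\ge T^{-1/2}$, the optimal regret in fixed dimension is, up to logarithmic factors, $T^{-1/2}+(T\epsilon^2)^{-2}$ against oblivious adversaries and $T^{-1/2}+(T\epsilon^2)^{-1}$ against non-oblivious ones. The best common value of tolerance and regret is therefore $T^{-2/5}$ and $T^{-1/3}$, respectively. It improves to $T^{-1/2}$ if only the expected cost has to be accurate. 2) If the thresholds are shifted at random, the regret against the exact optimum is $\tilde O(T^{-1/2})$ with no tolerance, and this is optimal. All lower bounds hold with one variable and one constraint.
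\end{abstract}

\noindent\textbf{Keywords:} Online learning, Long-term constraints, Unbounded multipliers, Constraint qualification, Oblivious adversary, Minimax regret

\section{Introduction}
Consider a learner who acts for $T$ periods on a compact set $\X\subseteq\mathbb{R}^d$. In period $t$ it selects a decision $x_t\in\X$ and multipliers $y_t\in[0,\infty)^I$. A target function $f_t$ and constraint functions $c_{1t},\dots,c_{It}$ are then revealed. Given thresholds $b_1,\dots,b_I$, put $g_{it}=c_{it}-b_i$. The learner pays $L_t(x_t,y_t)$, where
\[
L_t(x,y)=f_t(x)+\sum_{i=1}^I y_i\,g_{it}(x).
\]
It wants its average payment to match the value of the hindsight problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ \frac1T\sum_{t=1}^T f_t(x)\qquad\text{s.t.}\qquad \frac1T\sum_{t=1}^T c_{it}(x)\le b_i,\quad i=1,\dots,I,
\end{equation}
which equals $\min_{x\in\X}\max_{y\ge0}\frac1T\sum_tL_t(x,y)$. This formulation is due to Pan, Xu and Huang \cite{pan}. Neither $\X$ nor any of the functions has to be convex. We use their assumptions with a fixed normalization.

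\begin{assumption}\label{as:1}
The functions $f_t:\X\to[0,1]$ and $g_{it}:\X\to[-1,1]$ are $G_0$-Lipschitz in the $l_1$-norm, $\X$ has $l_1$-diameter at most $\Delta$, and Problem \eqref{eq:problem} is feasible.
\end{assumption}

\begin{assumption}\label{as:2}
The adversary is either \emph{oblivious} (it fixes all functions in advance) or \emph{non-oblivious} (the functions of period $t$ may depend on $(x_k,y_k)$ for $k<t$).
\end{assumption}

The benchmark in \cite{pan} is defined with $y\ge0$, but the analysis there replaces the orthant by a box $[0,y_{\max}]^I$. The justification is that the slightly infeasible points form a set of small measure. The minimizer can nevertheless lie in that set. Indeed, the value of a non-convex problem can jump when a threshold moves, even under Slater's condition, so no cap $y_{\max}$ suits all instances. This raises the question that we answer:
\begin{quote}
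\emph{How accurately can the value of Problem \eqref{eq:problem} itself be tracked, when the multipliers are unrestricted and no constraint qualification is assumed?}
\end{quote}

\subsection{Prior Work}
Rivera Cardoso, Wang and Xu \cite{rivera} introduced the two-sided distance to the minimax value of the cumulative payoff. They obtained an $\tilde O(T^{-1/2})$ average bound for convex-concave payoffs on compact sets, and matrix games were treated in \cite{cardoso}. These papers, and more recently Vyas and Bullins \cite{vyas}, also show that this criterion is incompatible with small individual regret for both players. The closest work to ours is \cite{pan}. It builds on perturbed-leader methods for non-convex losses \cite{agarwal} (see also \cite{suggala}) and states an $O(T^{-1/9})$ bound for an algorithm called FTPRL. In all these analyses the dual set is bounded, so the benchmark is a Lipschitz function of the data. Our benchmark is discontinuous.

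A larger literature bounds the target regret and the constraint violation separately. Mannor, Tsitsiklis and Yu \cite{mannor} showed that both cannot vanish against the benchmark \eqref{eq:problem}. Positive results therefore change the benchmark or restrict the constraints. Castiglioni et al.\ \cite{castiglioni} compete with a fraction of the optimum that depends on a Slater parameter. Sinha and Vaze \cite{sinha} and Yu, Lee and Lee \cite{yu} dispense with Slater's condition for convex problems whose constraints share a feasible point or are stochastic. Our results concern the Lagrangian cost only. They do not bound those two quantities, which by \cite{mannor} cannot both be small here.

Several of our tools are borrowed. Steering by the sign of the current error is the one-dimensional case of Blackwell's strategy \cite{blackwell}. We also use Fixed Share \cite{herbster,adamskiy}, proportional betting \cite{kelly,orabona}, and the subsampling of label-efficient prediction \cite{label}. Reproducing a jump by betting resembles adversarial option hedging \cite{demarzo,abernethy}, and our lower bounds exploit a fixed cost per trade, whose effect on super-replication is studied in \cite{bank}. In offline optimization, it is classical that almost every perturbation of the thresholds gives a well-behaved problem \cite{clarke}.

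\subsection{Main Contributions of the Paper}
\begin{enumerate}
\item \textbf{Algorithm design}: We give an algorithm that follows the gradual motion of the optimal value with the decision, and follows its jumps by betting with the multipliers. Every bet may cost a period of poor target value. The algorithm therefore bets rarely, at random times.
\item \textbf{Theoretical guarantee}: We prove the upper bounds in Table \ref{tab:rates}. To our knowledge they are the first for the uncapped benchmark. They require no convexity, connectedness or constraint qualification.
\item \textbf{Optimality}: We prove matching lower bounds for all algorithms. They separate oblivious from non-oblivious adversaries by a polynomial factor, although feedback is full. They also separate the two regrets introduced in \cite{pan}.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Optimal average regret, up to logarithmic factors, for fixed $d,I,G_0,\Delta$. In the rows with tolerance, $\epsilon$ is at most a small constant and exceeds $T^{-1/2}$ by a logarithmic factor. The last column is the smallest $\epsilon$ at which regret $\epsilon$ is attainable. The criteria are defined in Section \ref{sec:regret}.}
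\label{tab:rates}
\medskip
\begin{tabular}{llll}
\toprule
Criterion & Adversary & Regret & Balanced rate\\
\midrule
ESA or WESA, no tolerance & oblivious & $1$ & \\
ESA, tolerance $\epsilon$ & non-oblivious & $T^{-1/2}+(T\epsilon^2)^{-1}$ & $T^{-1/3}$\\
ESA, tolerance $\epsilon$ & oblivious & $T^{-1/2}+(T\epsilon^2)^{-2}$ & $T^{-2/5}$\\
WESA, tolerance $\epsilon$ & oblivious & $T^{-1/2}$ & $T^{-1/2}$\\
ESA, no tolerance, random thresholds & oblivious & $T^{-1/2}$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the Paper}
Section \ref{sec:regret} defines the regrets. Section \ref{sec:alg} describes the algorithm and states the three theorems. The upper bounds are proved in Section \ref{sec:analysis} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:conclusion} lists the remaining questions. One standard lemma is proved in the Appendix.

\section{Regret Formulation}\label{sec:regret}
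For $u\in\mathbb{R}$, let $v(u)$ be the value of Problem \eqref{eq:problem} with every $b_i$ replaced by $b_i+u$, and let $v(u)=+\infty$ if that problem is infeasible. Write $\bar L=\frac1T\sum_tL_t(x_t,y_t)$. The Expected Static Average (ESA) regret of \cite{pan} is $\E|\bar L-v(0)|$, and its weak version (WESA) is $|\E\bar L-v(0)|$. We add a tolerance in the thresholds, as is usual when non-convex programs are solved offline.

\begin{dfn}
For $\epsilon\ge0$ let $\mathcal{B}(\epsilon)=[v(\epsilon),v(-\epsilon)]$. The ESA and WESA regrets with tolerance $\epsilon$ are
\[
\Reg_T(\epsilon)=\E\,\dist\big(\bar L,\mathcal{B}(\epsilon)\big),\qquad
\Reg^W_T(\epsilon)=\dist\big(\E\bar L,\mathcal{B}(\epsilon)\big).
\]
The second is used only for oblivious adversaries, and is $+\infty$ if $\bar L$ is not integrable.
\end{dfn}

The case $\epsilon=0$ gives the original regrets, and Jensen's inequality gives $\Reg^W_T(\epsilon)\le\Reg_T(\epsilon)$.

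A cap on the multipliers already amounts to a tolerance. A point that violates an averaged constraint by more than $1/y_{\max}$ has penalized value above $1\ge v(0)$. Hence the capped minimax value lies in $[v(1/y_{\max}),v(0)]$, and a bound for the capped problem is a bound on $\Reg_T(1/y_{\max})$. The capped payoffs have size $y_{\max}$. Even a bound of order $y_{\max}T^{-1/2}$ for them would give only $\Reg_T(\epsilon)=O((T\epsilon^2)^{-1/2})$, whose balanced rate is $T^{-1/4}$.

We work with the cumulative quantities
\[
F_t(x)=\sum_{k\le t}f_k(x),\qquad C_t(x,i)=\sum_{k\le t}g_{ik}(x),\qquad D_t=\sum_{k\le t}L_k(x_k,y_k).
\]
For continuous $F$ and $C$, let $V(F,C)=\min\{F(x):C(x,i)\le0\text{ for all }i\}$. If no point is feasible, let $V(F,C)=\max_\X F$. Then
\begin{gather}
C\le C'\ \Longrightarrow\ V(F,C)\le V(F,C'),\label{eq:V1}\\
\min_\X(F'-F)\le V(F',C)-V(F,C)\le\max_\X(F'-F),\label{eq:V2}
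\end{gather}
and $0\le V(F_t,\cdot)\le T$. Since Problem \eqref{eq:problem} is feasible,
\begin{equation}\label{eq:band}
\big[V(F_T,C_T-\epsilon T),\ V(F_T,C_T+\epsilon T)\big]\subseteq T\cdot\mathcal{B}(\epsilon).
\end{equation}
Throughout, $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, and $O(\cdot)$ hides absolute constants. We set
\[
\Lambda=d\ln(1+2G_0\Delta T)+\ln I+3\ln(10T),\qquad \rho=3\sqrt{\Lambda T}.
\]
Note that $\Lambda\ge6$. For the upper bounds we assume $T\ge9\Lambda$, that is, $\rho\le T$. Otherwise playing $y_t=0$ has regret at most $1=O(\sqrt{\Lambda/T})$.

\section{The Algorithm and Main Results}\label{sec:alg}
Algorithm \ref{alg:main} has four components.

\paragraph{Forecasters.} Let $\mathcal{N}\subseteq\X$ be a $1/(G_0T)$-net with at most $(1+2G_0\Delta T)^d$ points. For each sign $\sigma\in\{+1,-1\}$ we run two copies of Fixed Share (recalled in the Appendix) over the whole horizon. The first has losses $\sigma f_t(x)$ and outputs distributions $P_t^\sigma$ on $\mathcal{N}$. The second has losses $\sigma g_{it}(x)$ and outputs distributions $Q_t^\sigma$ on $\mathcal{N}\times\{1,\dots,I\}$. These distributions are determined by the functions of the earlier periods. The \emph{drift} of a period $t$, and of an interval $J$ of periods, is
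\[
z_t^\sigma=-\sigma\,\E_{(x,i)\sim Q_t^\sigma}\,g_{it}(x)\in[-1,1],\qquad z^\sigma(J)=\sum_{t\in J}z_t^\sigma .
\]

\paragraph{Phases.} Time is divided into phases. A phase has sign $+1$ if the cost $D$ starts at or above the current optimal value, and sign $-1$ otherwise. During the phase the learner pushes $D$ toward a target $Z$, and the phase ends when the gap $\Gamma=\sigma(D-Z)$ is no longer positive. The target is computed from the running maximum (if $\sigma=+1$) or minimum (if $\sigma=-1$) of the cumulative constraints. Its jumps can therefore only reduce the gap.

\paragraph{Attempts.} The multipliers are zero except during \emph{attempts}, which are intervals inside a phase. Fix an integer parameter $1\le n\le T$. For $\tau=1,2,4,\dots$, the periods numbered $\tau,\dots,2\tau-1$ within an attempt form a \emph{block}. In that block the probability and the rate of betting are
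\begin{equation}\label{eq:rates}
p_t=\min\Big\{1,\frac{T}{n\tau}\Big\},\qquad \kappa_t=\min\Big\{\frac12,\sqrt{\frac{\Lambda}{p_t\tau}}\Big\}.
\end{equation}
Outside attempts, $p_t=0$ and $\kappa_t=1/2$. We will show that an attempt of length $\ell$ ends its phase once it meets a drift larger than
\[
h(\ell)=28\sqrt\Lambda\,\Big(\sqrt\ell+\ell\sqrt{n/T}\Big).
\]

\paragraph{Scheduling.} One of two rules starts and stops the attempts. Under both rules an attempt also stops when its phase ends.

\emph{Rule A.} For each sign $\sigma$, cut time into consecutive \emph{$\sigma$-stages}. A stage ends with its $\ell$-th period, for the first $\ell$ such that some interval $J$ inside these $\ell$ periods has $z^\sigma(J)>h(\ell)$. Draw $\omega$ uniformly from $\{0,\dots,n-1\}$ once, and mark the $j$-th stage if $j\equiv\omega\pmod n$. When a marked $\sigma$-stage begins during a phase of sign $\sigma$, an attempt begins with it. The attempt stops when the stage ends.

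\emph{Rule B.} Take $n=1$ and $q=\sqrt{\Lambda T\ln T}$. Draw $\omega$ uniformly from $[0,q)$ once, and call the points of $\omega+q\mathbb{Z}$ \emph{levels}. Let $S_t^\sigma=\sum_{k\le t}z_k^\sigma$, and let $\sigma$ be the sign of the current phase. If no attempt is running and $S^\sigma_{t-1}\in[\lambda,\lambda+1)$ for a level $\lambda$, an attempt with level $\lambda$ begins in period $t$. It stops after its first period $k$ with $S^\sigma_k<\lambda$.

\begin{algorithm}[ht]
\caption{Steer and Bet}\label{alg:main}
\begin{algorithmic}
\STATE Parameters: $n$ and a scheduling rule.
\FOR{$t=1,\dots,T$}
\IF{$t=1$ or a phase ended in period $t-1$}
\STATE Begin a phase. With $s=t-1$, reset $\hat C_s=C_s$, $Z_s=V(F_s,C_s)$, $\Gamma_s=|D_s-Z_s|$, $W_s=1$, $Y_s=0$.
\STATE Set $\sigma=+1$ if $D_s\ge Z_s$, and $\sigma=-1$ otherwise.
\ENDIF
\STATE Independently draw $a_t^{+1}\sim P_t^{+1}$, $a_t^{-1}\sim P_t^{-1}$ and $\beta_t\sim\mathrm{Bernoulli}(p_t)$.
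\IF{$\beta_t=0$}
\STATE Play $x_t=a_t^\sigma$ and $y_t=0$. Put $\gamma_t=\zeta_t=0$.
\ELSE
\STATE Let $H=\Gamma_{t-1}+(\rho-Y_{t-1})^++\kappa_t^{-2}$ and $\gamma_t=\kappa_tW_{t-1}H/(W_{t-1}+H)$.
\STATE Draw $(x_t,i_t)\sim Q_t^\sigma$. Play $x_t$ and $y_t=\gamma_t\mathbf{e}_{i_t}$. Observe $\zeta_t=-\sigma g_{i_tt}(x_t)$.
\ENDIF
\STATE Set $\hat C_t=\max\{\hat C_{t-1},C_t\}$ if $\sigma=+1$, and $\hat C_t=\min\{\hat C_{t-1},C_t\}$ otherwise (pointwise).
\STATE Set $Z_t=V(F_t,\hat C_t)$ and $\Gamma_t=\sigma(D_t-Z_t)$.
\STATE Set $W_t=\max\{1,W_{t-1}+\gamma_t\zeta_t\}$ and $Y_t=\big(Y_{t-1}+\sigma[f_t(a_t^\sigma)-Z_t+Z_{t-1}]\big)^+$.
\STATE If $\Gamma_t\le0$, the phase ends.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The stake $\gamma_t$ is at most $\kappa_t\min\{W_{t-1},H\}$. The wealth $W$ limits what can be lost, and the padded gap $H$ limits how far the target can be overshot. The variable $Y$ records how much of the padding $\rho$ has been used up by the regret of the forecaster $P^\sigma$.

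\begin{thm}[Tolerance]\label{thm:upper}
Let $144\sqrt{\Lambda/T}\le\epsilon\le1$. Run Algorithm \ref{alg:main} with Rule A and $n=\lfloor T\epsilon^2/(144^2\Lambda)\rfloor$.
\begin{enumerate}
\item[(i)] Against every oblivious adversary, $\displaystyle\Reg_T(\epsilon)=O\Big(\sqrt{\Lambda/T}+\frac{\Lambda^2\ln T}{(T\epsilon^2)^2}\Big)$.
\item[(ii)] Against every non-oblivious adversary, $\displaystyle\Reg_T(\epsilon)=O\Big(\sqrt{\Lambda/T}+\frac{\Lambda\ln T}{T\epsilon^2}\Big)$.
\item[(iii)] An importance-weighted variant has $\Reg^W_T(\epsilon)=O(\sqrt{\Lambda/T})$ against every oblivious adversary.
\end{enumerate}
\end{thm}

\begin{thm}[Random thresholds]\label{thm:random}
Fix the functions $f_t,c_{it}$ and a number $0<w\le1$. Let the thresholds be $b_i+u$, where $u$ is random with density at most $1/w$, and suppose that Assumption \ref{as:1} holds almost surely. Then Algorithm \ref{alg:main} with Rule B, which does not use $w$, satisfies
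\[
\E_u\,\Reg_T(0)=O\Big(\frac1w\sqrt{\frac{\Lambda\ln T}{T}}\Big).
\]
Here the Lagrangian and the optimum both refer to the realized thresholds $b_i+u$.
\end{thm}

\begin{thm}[Lower bounds]\label{thm:lower}
Let $\X=[0,3]$, $I=1$, $G_0=2$ and $0\le\epsilon\le1/40$, and let $T$ be divisible by $4$. There is an absolute constant $c>0$ such that, against any algorithm, each of the following can be forced.
\begin{enumerate}
\item[(i)] $\Reg_T(\epsilon)\ge c\,(T\epsilon^2)^{-2}$, by an oblivious adversary, if $\epsilon\ge T^{-1/2}$.
\item[(ii)] $\Reg_T(\epsilon)\ge c\,(T\epsilon^2)^{-1}$, by a non-oblivious adversary, if $\epsilon\ge T^{-1/2}$.
\item[(iii)] $\Reg_T^W(\epsilon)\ge\frac18\Prob(\xi_1+\dots+\xi_{T/4}\ge2\epsilon T+1)$, by an oblivious adversary, where the $\xi_k$ are independent uniform signs. In particular, $\Reg_T(0)\ge\Reg_T^W(0)\ge1/32$.
\item[(iv)] $\Reg^W_T(\epsilon)\ge1/(8\sqrt T)$, by an oblivious adversary. Likewise $\E_u\Reg_T(0)\ge1/(8\sqrt T)$ in the setting of Theorem \ref{thm:random} with $u$ uniform on $[0,1/4]$.
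\end{enumerate}
In every instance used, Problem \eqref{eq:problem} satisfies Slater's condition with margin at least $1/4$.
\end{thm}

\begin{rem}[Implications]
\emph{(a)} The three theorems give Table \ref{tab:rates}. By Theorem \ref{thm:lower}(iii) and the central limit theorem, no tolerance of order $T^{-1/2}$ allows either regret to vanish.

\emph{(b)} Theorem \ref{thm:lower}(iii) also applies to FTPRL. Its last step uses $L_t$, but its expected cost equals that of its first sampled point, which is chosen without $L_t$. So the rate stated in \cite[Theorem 1]{pan} cannot hold for the uncapped benchmark. This says nothing against the capped version.

\emph{(c)} For ordinary regret with full feedback, bounds against oblivious adversaries usually transfer to non-oblivious ones \cite[Lemma 4.1]{cbl}. Theorems \ref{thm:upper}(i) and \ref{thm:lower}(ii) show that there is no such transfer for $\Reg_T(\epsilon)$.
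\end{rem}

\section{Regret Analysis}\label{sec:analysis}
The proof has three steps. First, an attempt that meets enough drift ends its phase (Lemma \ref{lem:attempt}). Second, if no phase contains a large drift, then the final cost is accurate up to $O(\rho)$ and the cost of the bets in the last, unfinished phase (Lemma \ref{lem:reduction}). The bets of completed phases do not matter. Third, each scheduling rule limits both the drift within a phase and the number of bets that do matter.

Call $\phi_t=\sigma[f_t(x_t)-f_t(a_t^\sigma)]$ the \emph{fee} of period $t$. Then
\begin{equation}\label{eq:step}
\sigma(D_t-D_{t-1})=\sigma f_t(a_t^\sigma)+\phi_t-\gamma_t\zeta_t,\qquad \phi_t\le\beta_t .
\end{equation}
Also, $\Gamma_{t-1}\ge0$ at the start of every period $t$.

\subsection{Basic Estimates}
Let $\sigma_t$ be the sign of the phase that contains period $t$. The first lemma is proved in the Appendix.

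\begin{lem}\label{lem:event}
For every interval $J$, sign $\sigma$, point $x\in\X$ and index $i$,
\begin{equation}\label{eq:gregret}
-\sigma\sum_{t\in J}g_{it}(x)\le z^\sigma(J)+\rho .
\end{equation}
Against either kind of adversary, there is an event $\mathcal{E}$ of probability at least $1-1/T$ on which, for all $J$ and $\sigma$,
\begin{align}
\sum_{t\in J}\sigma f_t(a_t^\sigma)&\le\min_{x\in\X}\sum_{t\in J}\sigma f_t(x)+\rho,\label{eq:fregret}\\
\sum_{t\in J}p_t\kappa_t(z_t^{\sigma_t}-6\kappa_t)&\le\sum_{t\in J}\beta_t(\kappa_t\zeta_t-2\kappa_t^2)+\Lambda,\label{eq:sample}\\
\sum_{t\in J}\beta_t&\le2\sum_{t\in J}p_t+\Lambda.\label{eq:count}
\end{align}
\end{lem}

The next lemma holds for every outcome of the random draws.

\begin{lem}[Overshoot and betting losses]\label{lem:sure}
Let $t$ belong to a phase of sign $\sigma$ whose first period is $s+1$. Then
\begin{align}
\sigma\big(D_t-V(F_t,\hat C_{t-1})\big)&\ge-\rho,\label{eq:overshoot}\\
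\sum_{s<k\le t}\gamma_k\zeta_k&\ge W_t-1-\sum_{s<k\le t}\beta_k\kappa_k .\label{eq:wealth}
\end{align}
Moreover, $-3T\le D_t\le4T$ and $1\le W_t\le10T$.
\end{lem}

\begin{proof}
By \eqref{eq:rates}, $1/\kappa_t\le\sqrt T\le\rho/3$. Since $\gamma_t\le\kappa_tH$ and $\kappa_t\le1/2$, we have $\gamma_t\le\Gamma_{t-1}+\rho/2+\rho/3$. Both $f_t(x_t)$ and $V(F_t,\hat C_{t-1})-Z_{t-1}$ lie in $[0,1]$, the latter by \eqref{eq:V2}. So the left side of \eqref{eq:overshoot} is at least $\Gamma_{t-1}-\gamma_t-1\ge-\rho$.

In a period $k$ with a bet, $W_{k-1}+\gamma_k\zeta_k\ge(1-\kappa_k)W_{k-1}\ge1-\kappa_k$. Hence $W_k\le W_{k-1}+\gamma_k\zeta_k+\beta_k\kappa_k$ in every period. Summing gives \eqref{eq:wealth}.

At the end of a phase, \eqref{eq:overshoot} and $\Gamma_t\le0$ place $D_t$ within $\rho\le T$ of $[0,T]$. So every phase starts with $D_s\in[-T,2T]$. By \eqref{eq:wealth},
\[
\sigma(D_t-D_s)\le T-\sum_{s<k\le t}\gamma_k\zeta_k\le2T-(W_t-1).
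\]
Together with \eqref{eq:overshoot} and $W_t\ge1$, this gives $D_t\in[-3T,4T]$. It then gives $W_t\le1+2T+|D_t-D_s|\le10T$.
\end{proof}

\subsection{Bounding the Drift During an Attempt}
\begin{lem}\label{lem:attempt}
Assume $\mathcal{E}$. Suppose that an attempt has run for $\ell$ periods in a phase of sign $\sigma$, and that the phase has not ended in any of them. Then $z^\sigma(J)\le h(\ell)$ for every interval $J$ inside these periods.
\end{lem}

\begin{proof}
We first show that $Y\le\rho$ throughout the phase. Let $(k,t]$ be an interval in the phase. Since $\sigma\hat C_t\ge\sigma\hat C_k$, properties \eqref{eq:V1} and \eqref{eq:V2} give
\[
\sigma(Z_t-Z_k)\ge\sigma\big(V(F_t,\hat C_k)-V(F_k,\hat C_k)\big)\ge\min_\X\sigma(F_t-F_k).
\]
By \eqref{eq:fregret}, $\sum_{k<j\le t}\sigma[f_j(a_j^\sigma)-Z_j+Z_{j-1}]\le\rho$. Now $Y_t$ is the largest of these sums over $k$, including the empty one. So $Y_t\le\rho$.

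Suppose next that $J$ lies in a single block, with parameters $\tau,p,\kappa$. Put
\[
H_t=\Gamma_t+\rho-Y_t+\kappa^{-2}
\]
for $t\in J$ and for the index just before $J$. At these indices $\Gamma_t\ge0$, so Lemma \ref{lem:sure} gives $\kappa^{-2}\le H_t\le10T$. The quantity $H$ used by the algorithm in period $t\in J$ is $H_{t-1}$. By \eqref{eq:step} and the update of $Y$,
\[
H_t\le H_{t-1}+\beta_t-\gamma_t\zeta_t .
\]
Thus $\ln(W_t/H_t)$ does not decrease in a period without a bet. In a period with a bet, let $\alpha=H_{t-1}/(W_{t-1}+H_{t-1})$. Then $\gamma_t=\kappa\alpha W_{t-1}=\kappa(1-\alpha)H_{t-1}$, and so
\[
\frac{W_t}{W_{t-1}}\ge1+\kappa\alpha\zeta_t,\qquad \frac{H_t}{H_{t-1}}\le1-\kappa(1-\alpha)\zeta_t+\kappa^2 .
\]
We have $\ln(1+x)\le x$ for $x>-1$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence $\ln(W_t/H_t)$ increases by at least $\kappa\zeta_t-2\kappa^2$. Both $W$ and $H$ stay in $[1,10T]$, so
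\[
\sum_{t\in J}\beta_t(\kappa\zeta_t-2\kappa^2)\le2\ln(10T)\le\Lambda .
\]
By \eqref{eq:sample}, $p\kappa\,z^\sigma(J)\le2\Lambda+6p\kappa^2\tau\le8\Lambda$. If $\kappa<1/2$, this says $z^\sigma(J)\le8\sqrt{\Lambda\tau/p}$. If $\kappa=1/2$, then $p\tau\le4\Lambda$, and the same bound follows from $z^\sigma(J)\le\tau$.

Finally, $\sqrt{\tau/p}\le\sqrt\tau+\tau\sqrt{n/T}$. Split a general $J$ along the blocks. Over the powers of two $\tau\le\ell$ we have $\sum\sqrt\tau\le3.5\sqrt\ell$ and $\sum\tau\le2\ell$, which gives $z^\sigma(J)\le h(\ell)$.
\end{proof}

\subsection{Bridging Drift and Regret}
Call a phase \emph{open} if it contains period $T$ and does not end there. Define the \emph{debt}
\[
N=\sum_{t\text{ in the open phase}}(\phi_t^++\beta_t\kappa_t),
\]
with $N=0$ if no phase is open. The debt is at most twice the number of bets in the open phase.

\begin{lem}\label{lem:reduction}
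Assume $\mathcal{E}$. Let $r\ge0$ be such that $z^\sigma(J)\le r$ whenever $J$ is an interval inside a phase of sign $\sigma$. Put $R=r+\rho$. Then
\[
V(F_T,C_T-2R)-2\rho-N\le D_T\le V(F_T,C_T+2R)+2\rho+N .
\]
\end{lem}

\begin{proof}
Consider a phase of sign $\sigma$ with first period $s+1$, and a period $t$ in it. By \eqref{eq:gregret},
\begin{equation}\label{eq:move}
\sigma C_k\le\sigma C_t+R\qquad(s\le k\le t).
\end{equation}
Hence $\sigma\hat C_t\le\sigma C_t+R$. Also $\sigma\hat C_{t-1}\ge\sigma C_{t-1}\ge\sigma C_t-R$, because $R\ge1$. By \eqref{eq:V1} and \eqref{eq:overshoot},
\begin{equation}\label{eq:near}
\sigma D_t\ge\sigma V(F_t,C_t-\sigma R)-\rho .
\end{equation}
If the phase ends at $t$, then in addition $\sigma D_t\le\sigma Z_t\le\sigma V(F_t,C_t+\sigma R)$. So, whatever the sign,
\begin{equation}\label{eq:boundary}
V(F_t,C_t-R)-\rho\le D_t\le V(F_t,C_t+R)+\rho
\end{equation}
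at the end of every phase. This also holds at $t=0$, and it proves the lemma if no phase is open.

Now let the phase be open. One of the two required bounds follows from \eqref{eq:near} at $t=T$. For the other,
\begin{align*}
\sigma D_T&\le\sigma D_s+\min_\X\sigma(F_T-F_s)+\rho+N &&\text{by \eqref{eq:step}, \eqref{eq:fregret}, \eqref{eq:wealth}}\\
&\le\sigma V(F_s,C_s+\sigma R)+\min_\X\sigma(F_T-F_s)+2\rho+N &&\text{by \eqref{eq:boundary} at time $s$}\\
&\le\sigma V(F_T,C_s+\sigma R)+2\rho+N &&\text{by \eqref{eq:V2}}\\
&\le\sigma V(F_T,C_T+2\sigma R)+2\rho+N &&\text{by \eqref{eq:move}, \eqref{eq:V1}.}\qedhere
\end{align*}
\end{proof}

By Lemma \ref{lem:sure}, $|\bar L-v(0)|\le4$ always. So the complement of $\mathcal{E}$ contributes at most $4/T$ to each regret below.

\subsection{Bounding the ESA and WESA Regrets with Tolerance}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assume $\mathcal{E}$. An attempt begins together with its stage. If the stage ends while the attempt is running, then by Lemma \ref{lem:attempt} the phase ends too. So every attempt lasts until its phase ends or the horizon is reached, and a phase contains at most one attempt.

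One of every $n$ consecutive $\sigma$-stages is marked. Therefore at most $n$ of them begin inside a phase of sign $\sigma$, and the phase meets at most $n+1$ of them. An interval inside a stage of length $\ell$ has drift at most $h(\ell)+1$, as one sees by discarding the last period of the stage. The lengths of the stages sum to at most $T$. By the Cauchy--Schwarz inequality, every interval inside the phase has drift at most
\[
28\sqrt\Lambda\big(\sqrt{(n+1)T}+\sqrt{nT}\big)+n+1\le69\sqrt{\Lambda nT}.
\]
Lemma \ref{lem:reduction} applies with $2R\le144\sqrt{\Lambda nT}\le\epsilon T$. By \eqref{eq:band},
\begin{equation}\label{eq:master}
\Reg_T(\epsilon)\le\frac{2\rho+4+\E[N\mathbf{1}_{\mathcal{E}}]}{T}.
\end{equation}

\emph{Part (ii).} An attempt has at most $\log_2(2T)$ blocks, and $\sum p_t\le T/n$ in each. By \eqref{eq:count}, on $\mathcal{E}$,
\[
N\le\frac{4T}{n}\log_2(2T)+2\Lambda .
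\]
Insert this in \eqref{eq:master} and use $n\ge T\epsilon^2/(2\cdot144^2\Lambda)$.

\emph{Part (i).} On $\mathcal{E}$, the debt is zero unless an attempt is running in period $T$. In that case $T$ lies in a marked stage of one of the two signs. Against an oblivious adversary the stages are deterministic, so this has probability at most $2/n$. The bound on $\E[N\mathbf{1}_{\mathcal{E}}]$ from part (ii) is therefore multiplied by $2/n$.

\emph{Part (iii).} Simulate Algorithm \ref{alg:main} with Rule A and $n=1$, but without fees. That is, in a period with a bet, add $f_t(a_t^\sigma)+\gamma_tg_{i_tt}(x_t)$ to the simulated cost $D$. Then \eqref{eq:step} holds with $\phi_t=0$, and the target part of each increment still lies in $[0,1]$. All the arguments above thus apply to the simulation. On $\mathcal{E}$ its debt comes from at most one attempt, in which $p_t=1$. So $N\le\sum_\tau\tau\sqrt{\Lambda/\tau}\le3.5\sqrt{\Lambda T}$, where $\tau$ ranges over the powers of two up to $T$. By \eqref{eq:master} and Jensen's inequality, the simulated cost satisfies $\dist(\E D_T/T,\mathcal{B}(\epsilon))=O(\sqrt{\Lambda/T})$.

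When the simulation bets, the real learner plays $(x_t,T\gamma_t\mathbf{e}_{i_t})$ with probability $1/T$, using an independent coin. In all other cases it plays $(a_t^\sigma,0)$. In each period its expected cost is within $1/T$ of the simulated one, and (iii) follows.
\end{proof}

\subsection{Bounding the ESA Regret with Random Thresholds}
Under Rule B, an attempt lasts long only if the drift stays close to zero. Few thresholds allow this.

\begin{proof}[Proof of Theorem \ref{thm:random}]
Here $n=1$, so $h(\ell)\le56\sqrt{\Lambda\ell}$. Lemma \ref{lem:event} is applied conditionally on $u$.

\emph{Step 1: the drift within a phase.} Assume $\mathcal{E}$. Let $(k,t]$ lie inside a phase of sign $\sigma$ that does not end at $t$, and write $S=S^\sigma$. Let $\lambda$ be the smallest level strictly above $S_k$, so that $\lambda\le S_k+q$. We claim that $S_t\le\lambda+1+h(T)$.

We may suppose $S_t\ge\lambda+1$. Let $j>k$ be the smallest index such that $S_j,\dots,S_t\ge\lambda$. Then $S_{j-1}<\lambda$, so $S_j\in[\lambda,\lambda+1)$ and $j<t$. In period $j+1$, either an attempt with level $\lambda$ begins, or an earlier one is still running. The level of an earlier one is at most $S_j$, and hence at most $\lambda$. In both cases the attempt runs through period $t$, and Lemma \ref{lem:attempt} gives $S_t-S_j\le h(T)$. This proves the claim.

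The last period of a phase adds at most $1$ to the drift. So Lemma \ref{lem:reduction} applies with $r=q+h(T)+2$, and $R=O(q)$.

\emph{Step 2: the number of bets.} Assume $\mathcal{E}$. Suppose that period $t$ belongs to an attempt of sign $\sigma$ and level $\lambda$ that began in period $t-\ell$. If $\ell=0$, then $[S^\sigma_{t-1}-1,S^\sigma_{t-1}]$ contains a level. This has probability at most $1/q$, since $S^\sigma$ does not depend on $\omega$. If $\ell\ge1$, Rule B and Lemma \ref{lem:attempt} give
\[
\lambda\le S^\sigma_k\le\lambda+1+h(\ell)\qquad(t-1-\ell\le k\le t-1).
\]
Let $\tau$ be the power of two with $\tau\le\ell<2\tau$. Then $1+h(\ell)\le h_\tau:=80\sqrt{\Lambda\tau}$. Consequently,
\begin{equation}\label{eq:two}
|S^\sigma_{t-1}-S^\sigma_{t-1-\tau}|\le h_\tau\qquad\text{and}\qquad[S^\sigma_{t-1}-h_\tau,S^\sigma_{t-1}]\text{ contains a level}.
\end{equation}

Fix $t,\tau,\sigma$. Changing $u$ adds the same constant to the losses of all experts, so $Q^\sigma_k$ does not depend on $u$. Hence $S^\sigma_{t-1}-S^\sigma_{t-1-\tau}$ equals $\sigma\tau u$ plus a deterministic constant. The first event in \eqref{eq:two} therefore has probability at most $2h_\tau/(w\tau)$. Given $u$, the second has probability at most $h_\tau/q$. The product is $O(\Lambda/(wq))$. Summing over $t,\tau,\sigma$,
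\[
\E[N\mathbf{1}_{\mathcal{E}}]\le2\,\E\Big[\mathbf{1}_{\mathcal{E}}\sum_{t\le T}\beta_t\Big]=O\Big(\frac{T\Lambda\ln T}{wq}\Big)=O(q/w).
\]

\emph{Step 3: removing the tolerance.} Let $C_T^0$ be the cumulative constraint function for the unshifted thresholds. For $u\in\mathbb{R}$ put $\psi(u)=V(F_T,C_T^0-Tu)$. At the realized $u$, this is $T$ times the optimal value. With $\epsilon=2R/T$, Lemma \ref{lem:reduction} gives, on $\mathcal{E}$,
\[
|D_T-\psi(u)|\le\psi(u-\epsilon)-\psi(u+\epsilon)+2\rho+N .
\]
The function $\psi$ is non-increasing with values in $[0,T]$. So $\int_{\mathbb{R}}[\psi(u-\epsilon)-\psi(u+\epsilon)]\,du\le2\epsilon T=4R$, and the difference has expectation at most $4R/w$. Altogether $\E|D_T-\psi(u)|=O(q/w)$. Divide by $T$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now prove Theorem \ref{thm:lower}. In the main construction, the learner can follow a jump of the optimum only by betting at points with a poor target value. The adversary may stop the game at any time.

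In each part we fix an algorithm and a finite number $E>0$ such that the regret in question is at most $E/T$ against all adversaries of the stated kind that are used below. We then bound $E$ from below.

\subsection{The Hard Instances}
Write $g_t=g_{1t}$. All functions are affine between the knots $0,1,2,3$. There are three kinds of period, with the following values at the knots.
\begin{center}
\begin{tabular}{lll}
\toprule
Period & $f_t$ & $g_t$\\
\midrule
preparation & $(1,1,0,0)$ & $(-1,\,1,\,1,\,2\epsilon+2/T)$\\
trading, with outcome $\xi=\pm1$ & $(0,0,1,1)$ & $(0,0,0,-\xi)$\\
idle & $(0,0,0,0)$ & $(0,0,0,0)$\\
\bottomrule
\end{tabular}
\end{center}
Let $K=T/4$. For $0\le k\le K$, the instance $\mathcal{I}(\xi_1,\dots,\xi_k)$ has $T/2$ preparation periods, then $k$ trading periods with the given outcomes, and then idle periods. In this instance $F_T=T/2$ on $[0,1]$ and $F_T=k$ on $[2,3]$, while
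\[
C_T(0)=-T/2,\qquad C_T=T/2\text{ on }[1,2],\qquad C_T(3)=\epsilon T+1-\sum_{j\le k}\xi_j .
\]
So $x=0$ is feasible with margin $1/2$, and $v(-\epsilon)\le1/2$. If $k=0$, then $\mathcal{B}(\epsilon)=\{1/2\}$. If $k=K$ and the outcomes lie in
\[
A=\{\xi\in\{\pm1\}^K:\ \xi_1+\dots+\xi_K\ge2\epsilon T+1\},
\]
then $v(-\epsilon)\le1/4$.

Let $X_k=T/2-D_{T/2+k}$. It depends only on $\xi_1,\dots,\xi_k$ and the learner's randomness. If the learner plays $(x,y)$ in the $k$-th trading period, put $\varphi_k=f_{T/2+k}(x)$ and $\theta_k=y\,(x-2)^+$. Then
\begin{equation}\label{eq:gamble}
X_k=X_{k-1}-\varphi_k+\theta_k\xi_k,\qquad \varphi_k,\theta_k\ge0,\qquad \theta_k>0\ \Longrightarrow\ \varphi_k=1 .
\end{equation}
Idle periods cost nothing. So on $\mathcal{I}(\xi_1,\dots,\xi_k)$, the error $\mathrm{err}=T\cdot\dist(\bar L,\mathcal{B}(\epsilon))$ satisfies
\begin{equation}\label{eq:err}
\mathrm{err}=|X_0|\ \text{ if }k=0,\qquad \mathrm{err}\ge X_k^-\ \text{ always},\qquad \mathrm{err}\ge(K-X_K)^+\ \text{ if }k=K,\ \xi\in A .
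\end{equation}
The same relations hold for $T\cdot\Reg_T^W(\epsilon)$, with $X_k$ replaced by its mean over the learner's randomness.

All $X_k$ and $\theta_k$ are integrable. For the weak regret this follows from its definition and \eqref{eq:gamble}. For the ESA regret it follows by induction from \eqref{eq:err}, because $\theta_k\le X_{k-1}+X_k^-$ when $\xi_k=-1$.

\subsection{The Value of a Bet with a Fee}
For parts (i) and (ii), assume $\epsilon\ge T^{-1/2}$. Let the $\xi_k$ be independent signs with mean $\delta=20\epsilon\le1/2$. Then $\delta^2K\ge100$. Their sum has mean $5\epsilon T$, which exceeds $2\epsilon T+1$ by at least $4\sqrt K$. So $\Prob(A)\ge0.9$ by Chebyshev's inequality. Define
\[
U(x)=\begin{cases}x,&x\le0,\\ \delta^{-2}\big(1-e^{-\delta^2x}\big),&x\ge0.\end{cases}
\]
This function is concave and continuously differentiable, with $0<U'\le1$. Therefore
\begin{equation}\label{eq:U}
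-x^-\le U(x)\le x,\qquad U(x)\ge U(K)-(K-x)^+\ge0.99\,\delta^{-2}-(K-x)^+ .
\end{equation}
Because of the fee, a bet can raise the expectation of $U$ only if it risks a negative balance.

\begin{lem}\label{lem:fee}
Let $x\in\mathbb{R}$ and $\varphi,\theta\ge0$, with $\varphi=1$ if $\theta>0$. Put $\pi=\frac12[(x-\varphi-\theta)^--(x-\varphi+\theta)^-]\ge0$. If $\xi$ is a sign with mean $\delta$, then
\[
\E\,U(x-\varphi+\theta\xi)\le U(x)+2\delta\pi .
\]
\end{lem}

\begin{proof}
The case $\theta=0$ is immediate. Otherwise let $x'=x-1$ and $\chi(\vartheta)=\E\,U(x'+\vartheta\xi)$. For $\vartheta\ge0$,
\[
\chi'(\vartheta)=\tfrac12\big[U'(x'+\vartheta)-U'(x'-\vartheta)\big]+\tfrac\delta2\big[U'(x'+\vartheta)+U'(x'-\vartheta)\big]\le\delta .
\]
If $x'\le0$, then $2\pi\ge\theta$, and so $\chi(\theta)\le U(x')+\delta\theta\le U(x)+2\delta\pi$.

If $x'>0$, let $\theta_0=\min\{\theta,x'\}$. Then $2\pi=\theta-\theta_0$, so $\chi(\theta)\le\chi(\theta_0)+2\delta\pi$. Both points $x'\pm\theta_0$ are non-negative. By the AM--GM inequality and $\delta\le1/2$,
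\[
\E\,e^{-\delta^2(x'+\theta_0\xi)}\ge e^{-\delta^2x}\,e^{\delta^2}\sqrt{1-\delta^2}\ge e^{-\delta^2x}.
\]
This says that $\chi(\theta_0)\le U(x)$.
\end{proof}

\subsection{Oblivious Adversaries}
\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $\pi_k$ be the quantity in Lemma \ref{lem:fee} for $(X_{k-1},\varphi_k,\theta_k)$, and let $\Sigma=\E\sum_{k=1}^K\pi_k$. By \eqref{eq:err}, \eqref{eq:U} and Lemma \ref{lem:fee},
\begin{equation}\label{eq:need}
0.89\,\delta^{-2}-E\le\E\,U(X_K)\le E+2\delta\Sigma .
\end{equation}

We bound $\Sigma$ using the fact that the guarantee holds for each sequence of outcomes separately. Put
\[
M_k=\E[X_k^-\mid\xi_1,\dots,\xi_k],\qquad\bar\pi_k=\E[\pi_k\mid\xi_1,\dots,\xi_{k-1}].
\]
Applying \eqref{eq:err} to $\mathcal{I}(\xi_1,\dots,\xi_k)$ gives $0\le M_k\le E$ for all outcomes. Given $\xi_1,\dots,\xi_{k-1}$, let $m_k$ be the arithmetic mean of the two possible values of $M_k$. Then $M_k=m_k-\bar\pi_k\xi_k$ and $m_k\le E$. Since $x\mapsto x^-$ is convex and non-increasing, \eqref{eq:gamble} gives $m_k\ge M_{k-1}$. Hence
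\[
\E[M_k^2\mid\xi_1,\dots,\xi_{k-1}]=m_k^2-2\delta m_k\bar\pi_k+\bar\pi_k^2\ge M_{k-1}^2-2\delta E\bar\pi_k+\bar\pi_k^2 .
\]
Take expectations, sum over $k$, and use the Cauchy--Schwarz inequality:
\[
\frac{\Sigma^2}{K}\le\E\sum_{k=1}^K\bar\pi_k^2\le E^2+2\delta E\Sigma .
\]
Thus $\Sigma\le(2\delta K+\sqrt K)E\le2.1\,\delta KE$. Now \eqref{eq:need} gives $0.89\,\delta^{-2}\le(2+4.2\,\delta^2K)E$. Since $\delta^2K\ge100$, it follows that $E\ge1/(5\delta^4K)$. Equivalently, $E/T\ge5\cdot10^{-6}\,(T\epsilon^2)^{-2}$.
\end{proof}

\subsection{Non-oblivious Adversaries}
\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Let $\tilde X_k=X_k+10E$. Let $\nu$ be the first $k\in\{0,\dots,K\}$ with $\tilde X_k<0$, and let $\nu=K$ if there is none. The adversary can compute $X_k$ from the past plays, and it plays $\mathcal{I}(\xi_1,\dots,\xi_\nu)$. For each fixed $\xi$ this is a non-oblivious adversary, so $\E\,\mathrm{err}\le E$.

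By \eqref{eq:err} and Markov's inequality, $\Prob(\tilde X_\nu<0)\le0.1$. So with probability at least $0.8$ we have both $\nu=K$ and $\xi\in A$. By \eqref{eq:err} and \eqref{eq:U},
\[
\E\,U(\tilde X_\nu)\ge0.79\,\delta^{-2}-E .
\]
Next, apply Lemma \ref{lem:fee} to $(\tilde X_{k-1},\varphi_k,\theta_k)$ for $1\le k\le\nu$. Since $\Prob(\xi_k=-1)\ge1/4$, the corresponding $\pi_k$ satisfies
\[
2\pi_k\le(\tilde X_{k-1}-\varphi_k-\theta_k)^-\le4\,\E_{\xi_k}\tilde X_k^- .
\]
We have $\tilde X_k^-=0$ for $k<\nu$, and $\tilde X_\nu^-\le\mathrm{err}$. Therefore
\[
\E\,U(\tilde X_\nu)\le\E\tilde X_0+4\delta\,\E\,\mathrm{err}\le11E+2E .
\]
The two estimates give $E\ge1/(18\delta^2)$, that is, $E/T\ge1/(7200\,T\epsilon^2)$.
\end{proof}

\subsection{The Weak Regret and the Square-root Term}
In this subsection the $\xi$'s are independent uniform signs.

\begin{proof}[Proof of Theorem \ref{thm:lower}(iii)]
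By \eqref{eq:gamble} and the weak form of \eqref{eq:err}, $\E X_K\le\E X_0\le E$ and $\E[X_K\mid\xi]\ge K\mathbf{1}_A(\xi)-E$. So $K\,\Prob(A)\le2E$, which is the claim. For $\epsilon=0$, $\Prob(A)=\frac12\big(1-\Prob(\sum_k\xi_k=0)\big)\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(iv)]
Let $u=0$ for the first claim, and let $u$ be uniform on $[0,1/4]$ for the second. In the first $T/2$ periods take $f_t\equiv0$ and $g_t\equiv-3/4-u$. Consider two continuations. In both, every point is feasible with margin $1/4$, so $\mathcal{B}(\epsilon)=\{v(0)\}$.

In the first continuation the same functions are repeated. Then $v(0)=0$ and $D_T\le D_{T/2}$, so $\E D_{T/2}\ge-E$.

In the second, $g_t\equiv1/4-u\ge0$ and $f_t(x)=\frac12+\xi_t(\frac x3-\frac12)$ for $t>T/2$. Averaging over the signs, $\E D_T\ge\E D_{T/2}+T/4$. By Khintchine's inequality,
\[
\E[Tv(0)]=\frac T4-\frac12\,\E\Big|\sum_{t>T/2}\xi_t\Big|\le\frac T4-\frac{\sqrt T}4 .
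\]
Hence $E\ge\E[D_T-Tv(0)]\ge-E+\sqrt T/4$, and so $E\ge\sqrt T/8$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to logarithmic factors, how well the Lagrangian cost of an online learner can track the optimum of a non-convex problem with long-term constraints when the multipliers are not capped. Exact tracking is impossible for worst-case thresholds and has rate $T^{-1/2}$ for random ones. With a tolerance, the balanced rate is $T^{-1/2}$, $T^{-2/5}$ or $T^{-1/3}$, depending on the regret and the adversary.

Three questions remain. We have not identified the logarithmic factors or the optimal dependence on $d$. Our algorithm keeps weights on a net of size exponential in $d$, and it would be useful to reach the same rates with optimization oracles alone. Finally, the lower bounds (i)--(iii) use non-convex functions, and they leave open the optimal trade-off for convex problems without a constraint qualification.

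\appendix
\section{Interval Regret and Concentration}
Fixed Share \cite{herbster} on a finite set $\mathcal{K}$, with losses $\ell_t\in[-1,1]^{\mathcal{K}}$, starts from the uniform distribution $\mu_1$ and updates
\[
\tilde\mu_{t+1}(k)\propto\mu_t(k)e^{-\eta\ell_t(k)},\qquad \mu_{t+1}(k)=\Big(1-\frac1T\Big)\tilde\mu_{t+1}(k)+\frac1{T|\mathcal{K}|}.
\]
We take $\eta=\sqrt{2\Lambda/T}$. In all four copies, $\ln(eT|\mathcal{K}|)\le\Lambda$. The interval regret bound below is well known \cite{adamskiy}, and we include its short proof.

\begin{proof}[Proof of Lemma \ref{lem:event}]
By Hoeffding's lemma,
\[
\ln\tilde\mu_{t+1}(k)\ge\ln\mu_t(k)+\eta\big(\langle\mu_t,\ell_t\rangle-\ell_t(k)\big)-\eta^2/2 .
\]
Sum this over an interval $J$. The first weight is at least $1/(T|\mathcal{K}|)$ and the last is at most $1$. The mixing steps in between multiply the weight by at least $(1-1/T)^{T-1}\ge1/e$ in total. Hence, for every $k$,
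\[
\sum_{t\in J}\big(\langle\mu_t,\ell_t\rangle-\ell_t(k)\big)\le\frac\Lambda\eta+\frac{\eta T}2=\sqrt{2\Lambda T}.
\]
Replacing a point of $\X$ by its nearest net point changes a sum over $J$ by at most $1$. This proves \eqref{eq:gregret}.

Let $\E_t$ denote expectation given $\omega$, all draws before period $t$, and the functions up to and including period $t$. Under either kind of adversary, the draws of period $t$ have their prescribed conditional laws. Fix $J$.

By the Azuma--Hoeffding inequality, for each sign, $\sum_{t\in J}\sigma[f_t(a_t^\sigma)-\E_tf_t(a_t^\sigma)]\le\sqrt{\Lambda T/2}$ except with probability $e^{-\Lambda}$. Since $\sqrt{2\Lambda T}+1+\sqrt{\Lambda T/2}\le\rho$, this gives \eqref{eq:fregret}.

Put $B_t=\beta_t(\kappa_t\zeta_t-2\kappa_t^2)$. Then $|B_t|\le2\kappa_t\beta_t\le1$ and $\E_tB_t=p_t\kappa_t(z_t^{\sigma_t}-2\kappa_t)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
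\[
\E_te^{-B_t}\le\exp\big(-p_t\kappa_t(z_t^{\sigma_t}-6\kappa_t)\big).
\]
Also $\E_te^{\beta_t}\le e^{2p_t}$. Apply Markov's inequality to the two resulting exponential supermartingales. Each of \eqref{eq:sample} and \eqref{eq:count} then fails with probability at most $e^{-\Lambda}$.

There are at most $T^2$ intervals, so the total failure probability is at most $4T^2e^{-\Lambda}\le1/T$.
\end{proof}

\end{document}
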